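\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Truthful and Nearly Exact MMS, with High Probability,\\ in Large Leveled and Additive Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful mechanisms without money that allocate $m$ indivisible goods to $n$ agents. For additive leveled valuations, the best known truthful guarantee is a $k/(k+1)$ fraction of the maximin-share (MMS), where $k=\lfloor m/n\rfloor$. We show that the loss vanishes in large instances, even for fixed $k$, if a small probability of failure is allowed. For every $\eps>0$ and all sufficiently large $m$, we give a universally truthful mechanism that, on every additive leveled profile, returns a $(1-\eps)$-MMS allocation with probability at least $1-\eps$. Its outcomes are EFX unless $m \bmod n$ is nonzero and within $2/\eps$ of $0$ or $n$. The method extends to \emph{all} additive valuations: for sufficiently large $n$ and any $m$, a universally truthful mechanism gives each individual agent her \emph{full} maximin-share with probability at least $1-\eps$. For leveled valuations with $m=kn$ and $n,k\ge3$, we prove that the probability of failure cannot be removed and that bossy mechanisms are necessary. For $m=kn$ and $n\ge k\ge2$, the optimal ratio of deterministic truthful non-bossy mechanisms is exactly $(2k-1)/(2k)$.
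\end{abstract}

\section{Introduction}

A procedure for dividing indivisible goods should be fair, and it should give the agents no reason to lie. The \emph{maximin-share (MMS)} \cite{Budish} and \emph{envy-freeness up to any good (EFX)} \cite{CKMPSW} are two standard notions of fairness, and both are hard to reconcile with truthfulness. Already for two additive agents, a deterministic truthful mechanism that allocates all $m$ goods can guarantee only an $O(1/m)$ fraction of the maximin-share \cite{ABCM}.

Leveled valuations, under which more goods are always better than fewer, escape this conflict. Christodoulou and Christoforidis \cite{CC} showed that a serial dictatorship with balanced quotas is truthful and EFX for such agents. Afshinmehr, Kazemi and Mehlhorn \cite{AKM} proved that it is also $\frac{k}{k+1}$-MMS for additive leveled valuations, where $k=\lfloor m/n\rfloor$.

That bound is tight for the algorithm, however many agents there are. Suppose that $m=kn$, that $n\ge k$, and that everybody values $k$ particular goods slightly above $1-1/k$ and the others at $1$. The last agent receives all the inferior goods and about a $\frac{k}{k+1}$ fraction of her share. Shuffling the agents does not help, since somebody is always last. Without incentives, the loss tends to zero as $n$ grows \cite{FG,LLTWZ}. We ask whether it can also tend to zero when honesty must be a dominant strategy.

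\subsection{Our Contribution}

The answer is yes, provided that the mechanism may fail with small probability. Our randomized mechanisms are \emph{universally truthful}: no agent can gain by lying, even if she knows all coins and all other reports. The guarantees hold for every valuation profile, and probabilities refer only to the coins. Write $m=kn+r$ with $0\le r<n$, and fix $\eps>0$.

\begin{enumerate}
\item \textbf{Additive leveled valuations} (Theorem~\ref{thm:leveled}). If $m$ is sufficiently large, then with probability at least $1-\eps$ all agents simultaneously receive a $1-\eps$ fraction of their shares. Every outcome is EFX if $r=0$ or $\min\{r,n-r\}\ge2/\eps$.

\item \textbf{All additive valuations} (Theorem~\ref{thm:additive}). If $n$ is sufficiently large, then for any $m$ each agent receives her full share with probability at least $1-\eps$. This guarantee is per agent, as it must be, because exact MMS allocations need not exist.

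\item \textbf{Monotone valuations and few goods} (Corollary~\ref{cor:few}). If $m\le n+d$ for a fixed $d$ and $n$ is sufficiently large, then the outcome is an exact MMS allocation with probability at least $1-\eps$.

\item \textbf{Necessity of failure and bossiness} (Theorem~\ref{thm:limits}). Consider additive leveled valuations with $m=kn$ and $n,k\ge3$. No mechanism that is truthful in expectation is $(1-\frac1{4000k})$-MMS with certainty. Every lottery over truthful non-bossy mechanisms misses this ratio with probability at least $2^{-9}$ on some profile.

\item \textbf{Deterministic mechanisms} (Theorem~\ref{thm:det}). For additive leveled valuations with $m=kn$ and $n\ge k\ge2$, the optimal truthful non-bossy ratio is $\frac{2k-1}{2k}$. The best ratio that deterministic truthful mechanisms guarantee for all $n$ and $m$ is exactly $3/4$, even if they may be bossy. Both are attained together with EFX.
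\end{enumerate}

The first three results rest on one tool, the \emph{committee lemma} (Lemma~\ref{lem:committee}). From a large group it selects a few agents whose preferred bundles fit together, although no agent can affect whether she herself is selected. The instance sizes that it requires are very large, and we do not optimize them.

\subsection{Related Work}

\textbf{MMS.} Exact MMS allocations can fail to exist for every $n\ge3$ \cite{KPW,FST}. For additive valuations, $(1-\eps)$-MMS allocations exist when $n$ is large \cite{FG,LLTWZ}, and all but $O(\log^2n)$ agents can be given their full shares (see \cite[Theorem 1.3]{FG}). Exact MMS allocations exist for $n+d$ goods and large $n$, for additive \cite{Hummel} and even monotone valuations \cite{Feige}. These results ignore incentives. We borrow from \cite{Hummel,Feige} the idea that, with many agents and few critical goods, some agents have compatible demands.

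\textbf{Truthfulness.} Deterministic mechanisms are studied in \cite{ABM,ABCM}. Combined with efficiency or neutrality, truthfulness and non-bossiness lead to dictatorships with quotas \cite{Papai,BM,CC}. Our bounds for non-bossy mechanisms assume neither efficiency nor neutrality. Under the weaker requirement of truthfulness in expectation, every outcome can be $\Omega(1/\log n)$-MMS \cite{BFM} and even $\Omega(1)$-MMS \cite{MTW} for additive agents. Babaioff and Frosh \cite{BF} proved that such a guarantee cannot exceed $9/10$ for any $n\ge3$, even with $n+5$ goods. Our third result shows that, for few goods and large $n$, this barrier disappears under an arbitrarily small failure probability. Theorem~\ref{thm:limits}(a) is a leveled counterpart of their bound. It uses the same comparison of a unanimous profile with a single deviation, which they credit to Lin, Tao, Wu and Zhang, together with a row-and-column instance in the style of \cite{KPW,FST}.

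\textbf{Large markets and impartial selection.} Earlier high-probability guarantees include those for randomly drawn values \cite{ABM} and those that relax exact truthfulness \cite{NTV}. We allow arbitrary profiles and a single copy of each good. The requirement that nobody influences her own selection comes from impartial selection \cite{AFPT,HM}. Letting an agent's treatment depend on a function of everybody else's reports also underlies the hat-guessing derandomization of auctions \cite{AFGHIS}.

\textbf{Leveled valuations.} The closest works are \cite{CC,AKM}. Proposition~\ref{prop:serial} refines the block argument of \cite{AKM}.

\section{Models and Preliminaries}

\textbf{Model.} The agents are $N=[n]$, the set $M$ consists of $m=kn+r$ goods, and $0\le r<n$. Agent $i$ has a monotone valuation $V_i:2^M\to\mathbb{R}_{\ge0}$ with $V_i(\emptyset)=0$. An \emph{allocation} $(B_1,\dots,B_n)$ is a partition of $M$. It is \emph{balanced} if every bundle has $k$ or $k+1$ goods. A \emph{$k$-set} is a set of $k$ goods. All ties are broken by fixed orders.

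\begin{definition}
A valuation $V$ is \emph{additive} if $V(S)=\sum_{g\in S}V(g)$ for all $S$. It is \emph{leveled} if $|S|>|T|$ implies $V(S)>V(T)$.
\end{definition}

\textbf{Fairness notions.} The maximin-share $\mu(V)$ is the maximum of $\min_jV(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $M$. A maximizer is an \emph{MMS partition}, and we write $\mu_i=\mu(V_i)$.

\begin{definition}
An allocation is \emph{$\alpha$-MMS} if $V_i(B_i)\ge\alpha\mu_i$ for all $i$. It is \emph{EFX} if $V_i(B_i)\ge V_i(B_j\setminus\{g\})$ for all $i,j$ and all $g\in B_j$.
\end{definition}

For leveled valuations, any allocation into bundles of equal size is EFX.

\textbf{Mechanisms.} A deterministic mechanism maps profiles from a given class of valuations to allocations.

\begin{definition}
A deterministic mechanism is \emph{truthful} if no agent can increase her value by misreporting, whatever the others report. It is \emph{non-bossy} if an agent who changes her report without changing her bundle changes nobody's bundle. A randomized mechanism is \emph{universally truthful} if it is a fixed lottery over deterministic truthful mechanisms. It is \emph{truthful in expectation} if no agent can increase her expected value by misreporting, whatever the others report.
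\end{definition}

We use two elementary facts about leveled valuations.

\begin{lemma}\label{lem:norm}
An additive leveled valuation can be scaled so that some good has value $1$ and $\sum_g|V(g)-1|<1$. Conversely, an additive valuation with $\sum_g|V(g)-\Lambda|<\Lambda$ for some $\Lambda$ is leveled.
\end{lemma}

\begin{proof}
Let $h=\lceil m/2\rceil$, and scale so that the $h$-th best good has value $1$. The $h-1$ best goods are worth less than the $h$ worst goods, and this inequality is exactly $\sum_g|V(g)-1|<1$. Conversely, if $|S|>|T|$, then $V(S)-V(T)\ge\Lambda-\sum_g|V(g)-\Lambda|>0$.
\end{proof}

We call a valuation scaled in this way \emph{normalized}. A good then has \emph{excess} $\max\{0,V(g)-1\}$ and \emph{shortfall} $\max\{0,1-V(g)\}$.

\begin{lemma}\label{lem:balanced}
A leveled valuation $V$ has a balanced MMS partition, and every bundle of more than $k$ goods is worth more than $\mu(V)$. If $V$ is also additive and normalized, with total excess $e$, then $\mu(V)\le k+e/(n-r)$.
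\end{lemma}

\begin{proof}
A partition with a bundle of fewer than $k$ goods is worse than any balanced partition. So all bundles of an MMS partition have at least $k$ goods, and some have exactly $k$ because $r<n$. Hence $\mu(V)$ is the value of a $k$-set, and larger bundles are worth more. Moving a good from a bundle of size at least $k+2$ to one of size $k$ therefore keeps the partition optimal, and repeating this balances it. The last claim follows by averaging over the $n-r$ bundles of size $k$.
\end{proof}

\section{Truthful and Nearly Exact MMS Under Leveled Valuations}

We first locate the instances on which the known mechanism loses. In the \emph{serial quota algorithm} of \cite{CC}, the first $n-r$ agents take in turn a best $k$-set of the remaining goods, and then the other $r$ agents take in turn a best $(k+1)$-set. For leveled valuations it is truthful, non-bossy and EFX \cite{CC}.

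\begin{proposition}\label{prop:serial}
For additive leveled valuations, the serial quota algorithm returns an exact MMS allocation if $k\le1$ or $r=n-1$. Otherwise it returns a $(1-\frac1{kh})$-MMS allocation, where $h=\min\{r+1,n-r\}$.
\end{proposition}

\begin{proof}
If $k=0$, all shares are zero. Let $k\ge1$ and $\ell=n-r$. By Lemma~\ref{lem:balanced}, only an agent $i$ who receives $k$ goods matters. Normalize $V_i$, and cut her $kn$ best goods, in decreasing order, into blocks $A_1,\dots,A_n$ of size $k$. At most $k(\ell-1)$ goods are gone at her turn, so $V_i(B_i)\ge V_i(A_\ell)$. If $k=1$ or $\ell=1$, this is at least $\mu_i$.

In general, let $a=\max\{0,k-V_i(A_\ell)\}$ and let $e$ be the total excess. Each of the $r+1$ blocks $A_\ell,\dots,A_n$ has total shortfall at least $a$, so $(r+1)a+e\le1$. Therefore
\[
\frac{V_i(B_i)}{\mu_i}\ge\frac{k-a}{k+e/\ell}\ge1-\frac{a+e/\ell}{k}\ge1-\frac1{kh}.\qedhere
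\]
\end{proof}

Thus the difficult instances have small $k$ and have $m$ close to a multiple of $n$. There, a few agents must bear a burden, such as a good that everyone dislikes, and be compensated for it. They must be chosen so that their demands are compatible, yet nobody may be able to talk her way in or out of the group.

\subsection{Selecting a Compatible Committee Impartially}

Consider $p\ge1$ \emph{plans}, each consisting of $t\ge1$ \emph{slots}. Slots of different plans are regarded as distinct. Let $\mathcal T$ be the set of linear orders on the $pt$ slots.

\begin{lemma}[Committee lemma]\label{lem:committee}
For all $p,t$ and $\eta\in(0,1)$ there are an integer $c$, a number $\delta$ with $(1-\eta)t\le\delta c\le t$, and a randomized rule as follows. Given reports $x=(x_1,\dots,x_c)\in\mathcal T^c$ of $c$ agents, the rule selects some agents and gives each of them a slot, so that:
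\begin{enumerate}[(a)]
\item The selected agents hold distinct slots of a single plan.
\item For every outcome of the coins, whether agent $i$ is selected does not depend on $x_i$. If she is selected, she holds the $x_i$-best slot of a set $O_i$. This set depends only on $x_1,\dots,x_{i-1}$ and contains a slot of every plan.
\item For every $x$, each agent is selected with probability exactly $\delta$, and with probability at least $1-\eta$ exactly $t$ agents are selected.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=|\mathcal T|$ and set
\[
R=\lceil4p/\eta\rceil,\qquad \rho=\frac{\eta}{2t},\qquad K=\lceil(R/\rho)^q\rceil,\qquad c=tK(R-p),\qquad \delta=\frac{1-\rho}{KR}.
\]
Then $\delta c=t(1-\rho)(1-p/R)$ lies in the required range.

\textbf{Signing cards.} This stage is deterministic. A \emph{card} is a copy of a plan, and cards are numbered in the order in which they are opened. At first there is one open card for each plan. A slot on a card is \emph{full} once it has $K$ signatures. Agents $1,\dots,c$ arrive in turn. Let $O_i$ be the set of slots that are not full on the open cards when $i$ arrives. She signs her best slot in $O_i$. When all slots of a card are full, the card is closed and a fresh card for the same plan is opened. Hence $O_i$ contains a slot of every plan.

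Closing a card takes $tK$ signatures, so at most $R-p$ cards are closed and all card numbers lie in $[R]$. The $p$ cards open at the end have fewer than $tK$ signatures each, so at least $R-2p$ cards are closed.

Let $j_i(x)$ be the card that $i$ signs at profile $x$. Let $P_i(x)$ be the set of earlier agents who signed the same slot on that card, and put
\[
z_i(x)=\frac1R-\delta\,|P_i(x)|\ \ge\ \frac1R-\delta K=\frac\rho R .
\]

\textbf{Selecting agents.} If we drew one winning card, an agent who knew the draw could steer herself onto or off it. Instead we draw a winning card for each profile, and select an agent only if she would win under every report.

The coins are independent variables $J(x)$, uniform in $[R]$, for all $x\in\mathcal T^c$, and $U_i(x_{-i})$, uniform in $[0,1]$, for all $i$ and $x_{-i}$. We define selection by induction on $i$, for all profiles at once. Agent $i$ is \emph{eligible at $x$} if $J(x)=j_i(x)$ and no agent in $P_i(x)$ is selected at $x$. She is \emph{selected at $x$} if she is eligible at $(y,x_{-i})$ for every $y\in\mathcal T$ and
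\begin{equation}\label{eq:thin}
U_i(x_{-i})\le\frac{\delta}{\prod_{y\in\mathcal T}z_i(y,x_{-i})}.
\end{equation}
The right-hand side is at most $(R/\rho)^q/K\le1$. A selected agent holds the slot that she signed at $x$.

An agent selected at $x$ is eligible at $x$. So all selected agents signed card $J(x)$, in distinct slots, which proves (a). The condition for selecting $i$ does not involve $x_i$, which proves (b).

\textbf{Probabilities.} Let $\mathcal C_i(x)$ be the set of all coins $J(x')$ and $U_h(x'_{-h})$ with $h<i$, where $x'$ ranges over the profiles that agree with $x$ in coordinates $i,\dots,c$. These sets increase with $i$. We claim that, for every $x$:
\begin{itemize}
\item eligibility of $i$ at $x$ is determined by $\mathcal C_i(x)$ and has probability $z_i(x)$;
\item selection of $i$ at $x$ is determined by $\mathcal C_{i+1}(x)$ and has probability $\delta$.
\end{itemize}
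Suppose that this holds for all agents before $i$. Their selections at $x$, and $J(x)$, are determined by $\mathcal C_i(x)$. The events that the agents of $P_i(x)$ are selected at $x$ are disjoint, are contained in $\{J(x)=j_i(x)\}$, and have probability $\delta$ each. This gives the first statement.

The sets $\mathcal C_i(y,x_{-i})$ for $y\in\mathcal T$ are pairwise disjoint, since their coins are indexed by different reports of agent $i$. None of them contains $U_i(x_{-i})$, and all these coins lie in $\mathcal C_{i+1}(x)$. So the $q$ eligibility events and \eqref{eq:thin} are mutually independent, and their probabilities multiply to $\delta$. This completes the induction.

Finally, $J(x)$ fails to be a closed card with probability at most $2p/R\le\eta/2$. Fix a closed card $j$ and a slot on it. The probability that $J(x)=j$ and none of the $K$ signers of that slot is selected equals $1/R-K\delta=\rho/R$. Summing over at most $Rt$ such pairs gives $t\rho=\eta/2$. This proves (c).
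\end{proof}

By (b), a selected agent is guaranteed any value that all slots of \emph{some} plan have for her. This need not be the plan that is carried out.

\subsection{A Mechanism for Instances with Few Exceptional Bundles}

The next result does not require additivity.

\begin{definition}
Let $\kappa,L$ be positive integers and let $\Sigma$ be a finite set of positive integers containing $\kappa$. A valuation $V$ with a target value $\tau$ is \emph{$(\kappa,L,\Sigma)$-regular} if:
\begin{enumerate}[(R1)]
\item there is a set $W$ of at most $L$ goods such that every $\kappa$-set disjoint from $W$ is worth at least $\tau$;
\item $M$ has a partition into $n$ bundles, each worth at least $\tau$ and with size in $\Sigma$, of which all but at most $L$ have size $\kappa$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:regular}
For all $\kappa,L,\Sigma$ and $\eps\in(0,1)$ there is $n_0$ such that the following holds for $n\ge n_0$. Consider a nonempty class of valuations, each with a target that makes it $(\kappa,L,\Sigma)$-regular. This class has a universally truthful mechanism whose bundle sizes always lie in $\Sigma$. On every profile, with probability at least $1-\eps$, all agents reach their targets.
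\end{proposition}

\textbf{Description of the algorithm.} Fix a set $W$ as in (R1) for each valuation of the class, and let $W_i$ be the set for the report of agent $i$. Let $\sigma=\max\Sigma$ and $\theta=\eps/(20\kappa L^2)$. Choose an integer $a\ge L$ with $(L/\theta)(1-\theta)^a\le\eps/5$, and put
\[
s=aL,\qquad t=s+L,\qquad H=\lceil5t^3\sigma^2/\eps\rceil.
\]
The algorithm forms $s+H$ disjoint \emph{lots} of goods: $s$ \emph{singletons} and $H$ \emph{buckets}. A slot is a set of lots whose number lies in $\Sigma$. A \emph{transversal} of a slot is a bundle with one good from each of its lots, and an agent values a slot by its best transversal. A plan consists of $t$ disjoint slots that contain all the singletons and have $m-(n-t)\kappa$ lots in total.

A plan exists. Indeed, take $t$ bundles from (R2), including all those whose size is not $\kappa$. Their sizes sum to $m-(n-t)\kappa$, which lies between $s$ and $H$, so they can be used as slot sizes.

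Apply Lemma~\ref{lem:committee} to all plans, with $\eta=\eps/5$, to obtain $c$ and $\delta$. Since $|m-\kappa n|\le L\sigma$, the number $c$ is bounded in terms of $\kappa,L,\Sigma,\eps$. Fix $c$ agents as the \emph{committee} and $2a$ others as \emph{auxiliaries}. The rest are \emph{pickers}. We take $n$ large enough that there are at least $t$ pickers and that every bucket in Algorithm~\ref{alg} is nonempty.

\begin{algorithm}[ht]
\caption{Truthful allocation for regular valuations}\label{alg}
\begin{algorithmic}[1]
\STATE Order the goods uniformly at random. The first $\kappa(c+2a-L)$ goods form the \emph{reserve}, which is cut into $\kappa$-sets: one for each committee member and $2a-L$ for the auxiliaries. Deal the other goods cyclically into the $H$ buckets.
\STATE Choose $a$ auxiliaries uniformly at random as \emph{observers}. Let $X_0$ be the union of their sets $W_i$, padded by a fixed rule to $s$ goods. Let $X=X_0$ if $X_0$ avoids the reserve, and otherwise let $X$ be the first $s$ goods after the reserve. Remove the goods of $X$ from the buckets and make them the singletons.
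\STATE Rank the slots by value for each committee member, and run the rule of Lemma~\ref{lem:committee}. Adopt the plan of the selected agents, or a fixed plan if nobody is selected. Give its vacant slots to the first pickers. Each slot holder takes her best transversal.
\STATE Choose $L$ of the non-observing auxiliaries uniformly at random as \emph{sinks}. The other auxiliaries and the unselected committee members receive their reserved $\kappa$-sets.
\STATE The pickers without a slot take in turn a best $\kappa$-set of the unallocated goods. Split the last $\kappa L$ goods equally among the sinks by a fixed rule.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
The $t$ slot holders take $m-(n-t)\kappa$ goods and everybody else takes $\kappa$. So the output is an allocation with sizes in $\Sigma$.

\textbf{Truthfulness.} Fix all coins. An observer's bundle is determined by the coins, and the reports of the other auxiliaries are never read. A picker takes her best bundle from a family that does not depend on her report. The lots do not depend on the committee's reports. By Lemma~\ref{lem:committee}(b), a committee member either receives her reserved set whatever she reports, or chooses among the transversals of the slots in $O_i$. In the second case, the true report gives her the best of them.

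\textbf{Fairness.} We bound five bad events. Terms $o(1)$ vanish as $n\to\infty$, uniformly over profiles.

\emph{Event 1: the reserve meets $X_0$, or meets $W_i$ for a committee member or an auxiliary $i$.} These sets have bounded size and are independent of the order of the goods. The reserve also has bounded size, so the probability is $o(1)$.

\emph{Event 2: some popular good is not in $X_0$.} Here a good is \emph{popular} if it lies in $W_i$ for at least $2a\theta$ auxiliaries. There are at most $L/\theta$ popular goods, and the observers miss each with probability at most $(1-\theta)^a$. The probability is at most $\eps/5$.

\emph{Event 3: fewer than $t$ committee members are selected.} The probability is at most $\eps/5$.

\emph{Event 4: some selected member is unlucky.} To define this, fix $X_0$. For each committee member $i$, choose $t=s+L$ bundles of her partition in (R2), including every bundle that meets $X_0$ or has size different from $\kappa$. Call $i$ \emph{lucky} if the goods of these bundles that are outside $X_0$ avoid the reserve and lie in distinct buckets. There are at most $t\sigma$ such goods, and two given goods share a bucket with probability at most $1/H$. So $i$ is unlucky with probability at most $(t\sigma)^2/H+o(1)$. Conditioned on lines 1 and 2, she is selected with probability $\delta$. As $\delta c\le t$, Event 4 has probability at most $t^3\sigma^2/H+o(1)\le\eps/5+o(1)$.

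\emph{Event 5: Events 1 and 2 do not occur, and one of the last $\kappa L$ goods lies in $W_i$ for a sink $i$.} Outside Events 1 and 2, every popular good is a singleton and goes to a slot holder. The set of the last $\kappa L$ goods does not depend on the choice of sinks, and each sink is uniform among $a$ auxiliaries. So a given sink has a given one of these goods in $W_i$ with probability at most $2\theta$. The probability of the event is at most $2\kappa L^2\theta=\eps/10$.

For large $n$ the total is less than $\eps$. Suppose that none of the events occurs. For a selected member, the $t$ bundles chosen above are transversals of the slots of one plan. She is offered a slot of that plan, so she reaches her target. No picker holds a slot. A picker $i$ has at least $\kappa+L$ goods available at her turn, and hence a $\kappa$-set disjoint from $W_i$. Every other agent $i$ receives a $\kappa$-set disjoint from $W_i$. By (R1), these agents also reach their targets.
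\end{proof}

\subsection{Existence of a Truthful $(1-\eps)$-MMS Mechanism}

\begin{theorem}\label{thm:leveled}
For every $\eps\in(0,1)$ there is $m_0$ such that, for all $n$ and all $m\ge m_0$, additive leveled valuations admit a universally truthful mechanism with the following properties. On every profile, the outcome is $(1-\eps)$-MMS with probability at least $1-\eps$. Every outcome is balanced. If $r=0$ or $\min\{r,n-r\}\ge2/\eps$, then every outcome is EFX.
\end{theorem}

\begin{proof}
Let $L=\lceil2/\eps\rceil$. If $k\le1$, $k\ge L$ or $\min\{r,n-r\}\ge L$, the serial quota algorithm suffices by Proposition~\ref{prop:serial}. Otherwise $k$ takes one of finitely many values and $n>m/L$. By choosing $m_0$ large, we may assume that $n\ge2L$ and that $n$ is large enough for Proposition~\ref{prop:regular}. Let $\Sigma=\{k,k+1\}$.

\textbf{Case 1: $r<L$.} Use $\kappa=k$ and the target $(1-\eps)\mu(V)$. Normalize $V$ and let $W$ consist of its $L$ worst goods. By Lemma~\ref{lem:norm}, every other good is worth at least $1-1/L$. By Lemma~\ref{lem:balanced}, $\mu(V)\le k+1/(n-r)\le k(1+1/L)$. So a $k$-set disjoint from $W$ is worth at least $(1-2/L)\mu(V)$, which gives (R1). A balanced MMS partition gives (R2).

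\textbf{Case 2: $n-r<L$.} Use $\kappa=k+1$, the target $\mu(V)$, and $W=\emptyset$. Both conditions follow from Lemma~\ref{lem:balanced}.

In both cases Proposition~\ref{prop:regular} provides the mechanism, and its outcomes are balanced. If $r=0$, all bundles have equal size, so the outcomes are EFX.
\end{proof}

\begin{corollary}\label{cor:few}
For every integer $d\ge1$ and $\eps\in(0,1)$ there is $n_0$ such that, if $n\ge n_0$ and $m\le n+d$, then monotone valuations admit a universally truthful mechanism that, on every profile, returns an exact MMS allocation with probability at least $1-\eps$.
\end{corollary}

\begin{proof}
If $m<n$, all shares are zero. Otherwise each valuation has an MMS partition with no empty bundle. At most $d$ of its bundles have more than one good, and together these contain at most $2d$ goods. Let $W$ be the set of those goods. Apply Proposition~\ref{prop:regular} with $\kappa=1$, $L=2d$, $\Sigma=\{1,\dots,d+1\}$ and the target $\mu(V)$.
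\end{proof}

\section{Full MMS for Each Agent Under Additive Valuations}

We now drop the leveled assumption. No default bundle is safe any more, so almost every agent has to be served by a committee.

\begin{theorem}\label{thm:additive}
For every $\eps\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and all $m$, additive valuations admit a universally truthful mechanism under which, on every profile and for every agent $i$,
\[
\Pr\big[V_i(B_i)\ge\mu_i\big]\ge1-\eps .
\]
\end{theorem}

Each committee will divide a small random pool of goods. We first show that such a pool yields almost its proportional number of full shares. The proof uses linear grouping from bin packing \cite{FL}.

\begin{lemma}\label{lem:sample}
For every $\eta\in(0,1)$ there are positive integers $\lambda,t,H$ with $t\ge(1-\eta)\lambda$ such that the following holds for every $n\ge2\lambda$ and every additive valuation $V$. Put each good independently into at most one of $H$ lots, choosing each lot with probability $\lambda/(nH)$. With probability at least $1-\eta$, the lots can be split into $t$ groups, each worth at least $\mu(V)$.
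\end{lemma}

\begin{proof}
Fix an integer $a>8/\eta$. Let $\lambda$ be a sufficiently large multiple of $a$, let $t=(1-8/a)\lambda$, and let $H$ be sufficiently large in terms of $a$ and $\lambda$. Fix an MMS partition, and add worthless goods if necessary so that there are at least $a^2n$ goods.

\textbf{Simplifying the partition.} Call the $a^2n$ best goods \emph{large} and the others \emph{small}. Let $x$ be the least value of a large good, and put $g=\lceil n/a\rceil$. We discard bundles in three steps. Their goods may still enter the lots.

First, discard the $g$ bundles with the most large goods. They contain at least $an$ large goods, and every other bundle contains at most $a^3$. Lower the value of each large good in a discarded bundle to $x$ and count it as small. This only makes our task harder. Write $\nu n$ for the total value of the small goods. Each of them is worth at most $x\le\nu/a$.

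Second, discard the at most $n/a$ bundles whose small goods are worth more than $a\nu$.

Third, sort the large goods of the remaining bundles in decreasing order and cut them into \emph{classes} of $g$ goods, the last possibly smaller. There are at most $a^3$ classes. Discard the at most $g$ bundles that meet the first class.

At least $n-3n/a-2\ge(1-4/a)n$ bundles remain. In each of them, a good of class $j$ can be replaced by any good of class $j-1$ without loss of value, and class $j-1$ has exactly $g$ goods.

\textbf{Demand.} Draw $t$ \emph{templates} independently and uniformly from the remaining bundles. Since $1-8/a\le(1-4/a)^2$, they contain in expectation at most $(1-4/a)\lambda g/n$ goods of each class and small goods worth at most $(1-4/a)\lambda\nu$, counted with multiplicity. The variances are at most $\lambda a^6$ and $\lambda a^2\nu^2$, respectively, and $g/n\ge1/a$. For large $\lambda$, Chebyshev's inequality therefore lets us fix templates with at most $(1-3/a)\lambda g/n$ goods of each class and small goods worth at most $(1-3/a)\lambda\nu$.

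\textbf{Supply.} Let the \emph{pool} be the union of the lots. The number of pool goods from a class of size $g$ has mean $\lambda g/n\ge\lambda/a$ and variance at most its mean. The value $Y$ of the small pool goods has mean $\lambda\nu$ and variance at most $\lambda\nu x\le\lambda\nu^2$. For large $\lambda$, with probability at least $1-\eta/2$, the pool contains at least $(1-1/a)\lambda g/n$ goods of every class of size $g$, and $|Y-\lambda\nu|\le\lambda\nu/a$.

Fix such a pool. Replace the large goods of the templates by distinct pool goods from the preceding classes, and call these replacements \emph{anchors}. There are $u\le a^3t$ anchors.

\textbf{Lots.} Given the pool, its goods choose their lots independently and uniformly. Consider three properties.
\begin{enumerate}[(i)]
\item The anchors lie in distinct lots.
\item The small goods in the lots with anchors are worth at most $\lambda\nu/(2a)$ in total.
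\item The small goods in each lot are worth at most $3\nu/(2a)$.
\end{enumerate}
Property (i) fails with probability at most $u^2/H$. If $\nu=0$, the other two are trivial, so let $\nu>0$. The value in (ii) has mean at most $uY/H\le2u\lambda\nu/H$, so (ii) fails with probability at most $4au/H$.

For (iii), let $Q$ be the sum of the products of values over all ordered pairs of distinct small goods that share a lot. Then $\E Q\le Y^2/H\le4\lambda^2\nu^2/H$. A lot whose small goods are worth $y>3\nu/(2a)$ contributes at least $y(y-x)>3\nu^2/(4a^2)$ to $Q$. So (iii) fails with probability at most $6a^2\lambda^2/H$. For large $H$, all three properties hold with probability at least $1-\eta/2$.

Now form one group per template. Give it the lots of its anchors, and add lots without anchors until their small goods are worth at least as much as those of the template. By (iii), each group overshoots by at most $3\nu/(2a)$. The total value of small goods needed is thus at most $(1-\frac3{2a})\lambda\nu$. By (ii), at least this much is available. Add any unused lots to the first group. Each group is worth at least as much as its template, and hence at least $\mu(V)$.
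\end{proof}

\textbf{Description of the algorithm.} Let $\eta=\eps/7$, and take $\lambda,t,H$ from Lemma~\ref{lem:sample}. A plan is an ordered partition of $H$ lots into $t$ possibly empty groups, which are its slots. Take $c,\delta$ from Lemma~\ref{lem:committee} for these plans and this $\eta$. Choose an integer $D\ge\lambda/\eta$ with $\Pr[\mathrm{Bin}(D,\eta)\ge c]\ge1-\eta$, and let $w=\lfloor(1-\eta)D/\lambda\rfloor$. Then $w\ge(1-2\eta)D/\lambda$. Assume that $n\ge\max\{2\lambda,D^w/\eta\}$.

A committee serves only a few of its members, so the others need further chances. The danger is that an agent's report affects whom she meets later. We prevent this by arranging the agents in grids.

\begin{enumerate}
\item Choose a uniformly random agent as the \emph{collector}, and replace her by a dummy with the zero valuation. Add fewer than $D^w$ further dummies so that the number $n^+$ of participants is a multiple of $D^w$. Place the participants in disjoint copies of the grid $[D]^w$. A \emph{$j$-line} is a set of $D$ positions in one grid that differ only in coordinate $j$.
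\item Give every line its own $H$ lots. Independently, put each good into at most one lot, choosing each lot with probability $\lambda/(nH)$. This is possible because there are $wn^+/D$ lines and $(wn^+/D)(\lambda/n)\le(1-\eta)(1+\eta)\le1$. For every line, also draw a uniformly random order of its positions and an independent set of coins for Lemma~\ref{lem:committee}.
\item For $j=1,\dots,w$, run round $j$ as follows. On each $j$-line with at least $c$ unserved participants, the first $c$ of them form a committee. Each member ranks the slots by her value for all the goods in the corresponding lots of that line. The selected members receive those goods and become \emph{served}.
\item Give the collector all goods that are unassigned or held by dummies.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Fix the collector and the placement of the goods. The \emph{$j$-cube} of a position consists of the positions of its grid that agree with it in coordinates $j+1,\dots,w$. By induction, whether a participant is served after round $j$ depends only on the reports in her $j$-cube and on the coins of the lines inside it. The positions on a $j$-line have pairwise disjoint $(j-1)$-cubes.

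\textbf{Truthfulness.} Fix all coins. The collector's report is ignored. For another agent $i$, we show by induction that whether she is served after round $j$ does not depend on her report. Suppose that this holds after round $j-1$. The other participants on her $j$-line belong to $(j-1)$-cubes that do not contain her. So the composition and order of that line's committee, and the rankings of its other members, do not depend on her report. By Lemma~\ref{lem:committee}(b), neither her selection nor her set $O_i$ depends on it. She thus either receives nothing whatever she reports, or chooses from a fixed family of bundles, in which case the truth is optimal.

\textbf{Fairness.} We claim that every participant is unserved after round $j$ with the same probability $u_j$, which depends neither on the reports nor on the placement of the goods. We have $u_0=1$. Suppose that the claim holds for $j-1$. The participants on a $j$-line are then unserved independently, each with probability $u_{j-1}$. By symmetry, a given one joins the committee with probability $\frac cD\Pr[\mathrm{Bin}(D,u_{j-1})\ge c]$. Given the committee, each member is selected with probability $\delta$. This proves the claim, with
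\[
u_j=u_{j-1}-\frac{\delta c}{D}\,\Pr\big[\mathrm{Bin}(D,u_{j-1})\ge c\big].
\]
If $u_w>\eta$, then every round decreases this probability by at least $(1-\eta)^2t/D\ge(1-\eta)^3\lambda/D$. Hence in all cases
\[
u_w\le\max\{\eta,\ 1-(1-2\eta)(1-\eta)^3\}\le5\eta .
\]

Now let the placement be random, and consider an agent $i$ other than the collector. Call a line \emph{good} if some plan on its lots has all slots worth at least $\mu_i$ to her. If she is served on a good line, she receives at least $\mu_i$ by Lemma~\ref{lem:committee}(b). By Lemma~\ref{lem:sample}, each line fails to be good with probability at most $\eta$. Her probability of being served in round $j$ is $u_{j-1}-u_j$ for every placement. So she is served on a line that is not good with probability at most $\sum_j(u_{j-1}-u_j)\eta\le\eta$.

Including the chance of being the collector, she misses her share with probability at most $1/n+5\eta+\eta\le\eps$.
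\end{proof}

\begin{remark}
By Markov's inequality, with probability at least $1-\sqrt\eps$, all but at most $\sqrt\eps\,n$ agents receive their full shares. The other agents may receive nothing.
\end{remark}

\section{Limits of Truthfulness Under Leveled Valuations}

All valuations in this section are additive leveled. If a deterministic mechanism is truthful and the other reports are fixed, then all bundles that an agent can obtain have the same size, since she would always prefer a larger one.

\subsection{Failure Probability and Bossiness Are Necessary}

\begin{theorem}\label{thm:limits}
Let $n\ge3$, $k\ge3$, $m=kn$ and $\gamma=1-\frac1{4000k}$. For additive leveled valuations:
\begin{enumerate}[(a)]
\item No mechanism that is truthful in expectation returns a $\gamma$-MMS allocation with probability $1$ on every profile.
\item For every lottery over deterministic truthful non-bossy mechanisms, there is a profile on which the outcome is not $\gamma$-MMS with probability at least $2^{-9}$.
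\end{enumerate}
\end{theorem}

\begin{proof}
Arrange nine \emph{special} goods in a square. Define additive functions that vanish on the other goods by
\[
\omega=\begin{pmatrix}-8&2&6\\1&-5&4\\7&3&-10\end{pmatrix},\quad
\alpha=\begin{pmatrix}-266&17&53\\9&-247&36\\63&27&-292\end{pmatrix},\quad
\beta=\begin{pmatrix}-270&18&54\\8&-245&36\\62&27&-290\end{pmatrix}.
\]
The row sums of $\alpha$ are $(-196,-202,-202)$, and its column sums are $(-194,-203,-203)$. The row sums of $\beta$ are $(-198,-201,-201)$, and its column sums are all $-200$. In both matrices, the off-diagonal entries sum to $205$.

Let $\xi\ge0$ be an additive function with $\xi(M)\le1/4$ that takes different values on different bundles. An agent of \emph{type $\alpha$} has the valuation $2000|S|+\alpha(S)+\xi(S)$, and type $\beta$ is defined likewise. Both types are leveled by Lemma~\ref{lem:norm}. Their shares are below $2000k$. Padding the rows or the columns to size $k$ shows that the shares are at least $2000k-202$ and $2000k-200$, respectively.

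A $\gamma$-MMS allocation gives each agent her share up to an additive loss below $1/2$. So every agent has exactly $k$ goods. By integrality, an agent of type $\alpha$ has $\alpha(B_i)\ge-202$, and an agent of type $\beta$ has $\beta(B_i)\ge-200$.

\emph{Claim: if exactly one agent has type $\beta$, then in a $\gamma$-MMS allocation her set of special goods is empty or is the first row.} A bundle with two or more diagonal goods violates the bounds above, so the diagonal goods go to three different agents. A bundle $S$ with one diagonal good satisfies $\alpha(S)\le9\omega(S)-194$ and $\beta(S)\le9\omega(S)-198$. So these three agents have $\omega(B_i)\ge0$. The off-diagonal entries of $\omega$ are positive and $\omega(M)=0$. Hence the three agents hold all special goods, and they split $\{1,2,3,4,6,7\}$ into parts with sums $8,5,10$.

The part with sum $5$ is $\{1,4\}$ or $\{2,3\}$. The part with sum $8$ is then $\{2,6\}$ or $\{1,7\}$, respectively. So the agents hold the three rows or the three columns. Type $\alpha$ accepts only the first column, and there is only one agent of type $\beta$, so they hold the rows. Type $\beta$ accepts only the first row. This proves the claim.

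\textbf{(a)} Suppose that such a mechanism exists, even just on the profiles in $\{\alpha,\beta\}^n$. Let $B_i$ be the random bundle of agent $i$ when everybody reports $\alpha$, and let $B_i'$ be her bundle when she alone reports $\beta$. Both have size $k$, so truthfulness gives
\[
\E(\alpha+\xi)(B_i)\ge\E(\alpha+\xi)(B_i'),\qquad \E(\beta+\xi)(B_i)\le\E(\beta+\xi)(B_i').
\]
Put $\phi=198(\alpha+\xi)-196(\beta+\xi)$. Then $\E\phi(B_i)\ge\E\phi(B_i')$. The function $198\alpha-196\beta$ vanishes on the first row, so the claim gives $\phi(B_i')=2\xi(B_i')\ge0$. Summing over $i$ yields $\phi(M)\ge0$. But $\phi(M)=-1200+2\xi(M)<0$, a contradiction.

\textbf{(b)} Fix a deterministic truthful non-bossy mechanism. Suppose that an agent holds a bundle $B$ with no special good, switches to the other type, and receives $B'$. Then $|B'|=|B|$, and the two truthfulness inequalities place $\xi(B)-\xi(B')$ between $\alpha(B')$ and $\beta(B')$. If $B'$ contained a special good, these two numbers would be nonzero integers of the same sign: negative if $B'$ meets the diagonal, and positive otherwise. That is impossible. So $\xi(B)=\xi(B')$ and $B=B'$, and by non-bossiness the whole allocation is unchanged.

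By the proof of (a), some profile in $\{\alpha,\beta\}^n$ leaves an agent below a $\gamma$ fraction of her share. Keep the types of the at most nine agents who hold special goods, and change the other types arbitrarily, one at a time. The allocation stays the same. The same agent stays below the bound: either her type is unchanged, or she holds no special good and hence fewer than $k$ goods. So the mechanism fails on at least a $2^{-9}$ fraction of $\{\alpha,\beta\}^n$. Averaging over the lottery proves (b).
\end{proof}

\subsection{The Optimal Ratio of Deterministic Non-Bossy Mechanisms}

\begin{theorem}\label{thm:det}
Let $n,k\ge2$, and consider additive leveled valuations.
\begin{enumerate}[(a)]
\item If $r\ge1$ or $n\ge k$, some deterministic truthful non-bossy mechanism always returns an allocation that is EFX and $\frac{2k-1}{2k}$-MMS.
\item If $r=0$, no deterministic truthful non-bossy mechanism guarantees a larger ratio.
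\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(a)} For $r\ge1$, use Proposition~\ref{prop:serial}. For $r=0$, split $M$ in advance into $k$ groups of $n$ goods. In group $j$, the agents take one good each, in a fixed order in which agent $j$ is last. This is truthful by additivity. It is non-bossy because a report affects others only through the goods taken. It is EFX because all bundles have equal size.

Fix an agent $i$ and normalize $V_i$. Let $e$ be the total excess, $b$ the total shortfall, and $a$ the largest shortfall of a good, so that $e+b\le1$. She is last in at most one group, where her good has some shortfall $a'\le a$ (put $a'=0$ if there is no such group). In every other group she chooses among at least two goods, and so incurs at most half of that group's shortfall. Thus
\[
V_i(B_i)\ge k-a'-\frac{b-a'}2\ge k-\frac{a+b}2 .
\]
Write $\mu_i=k+z$. The MMS bundle with her worst good gives $z\le e-a$, and averaging gives $z\le(e-a)/n$. Use the first bound if $z\le0$ and the second if $z>0$. In both cases $(1-\frac1{2k})z\le(e-a)/2$. Hence
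\[
\Big(1-\frac1{2k}\Big)\mu_i\le k-\frac12+\frac{e-a}2\le k-\frac{a+b}2\le V_i(B_i).
\]

\textbf{(b)} Suppose that a mechanism guarantees a larger ratio. An agent who values all goods equally must receive at least $k$ goods. Her number of goods does not depend on her report, so every agent always receives exactly $k$.

An agent's \emph{menu} is the family of bundles that she can obtain against given reports of the others. A good is \emph{forced} if it lies in every bundle of the menu, and \emph{forbidden} if it lies in none.

No menu has both a forced good and a forbidden good. Otherwise let the agent value them at $1-a$ and $1+a$, with $a<1/2$, and value the other goods at $1$. Her share is $k$ and she receives $k-a$, which contradicts the guarantee as $a\to1/2$. Likewise, no menu has two forced goods. If she values both at $1-a$, her share is at least $k-a$ and she receives $k-2a$. This ratio tends to $\frac{2k-2}{2k-1}<\frac{2k-1}{2k}$.

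We identify a vector $u\in\mathbb R^M$ with $\|u\|_1<10$ with the leveled valuation $10|S|+u(S)$. Let $\xi$ be as in the preceding proof, and put $u_Y=\xi-\mathbf 1_Y$ for $|Y|\le2$. Each $u_Y$ ranks the $k$-sets strictly.

For a good $y$, let $h(y)$ be the agent who receives $y$ when everybody reports $u_{\{y\}}$. She prefers every $k$-set without $y$ to her bundle. So $y$ is forced in her menu, and therefore nothing is forbidden. Take any good $x\ne y$ and let her report $\mathbf 1_{\{x\}}-2\cdot\mathbf 1_{\{y\}}$ instead. She then receives both $x$ and $y$.

Now let the other agents switch from $u_{\{y\}}$ to $u_{\{x,y\}}$, one at a time. Each of them only lowers the value of a good that she does not hold, so her bundle remains the unique best in her menu. By non-bossiness, the allocation never changes. At the end, $h(y)$ still holds $y$, although her report prefers every $k$-set without $y$. Hence $y$ is forced for $h(y)$ when all others report $u_{\{x,y\}}$.

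Since $m>n$, there are goods $x\ne y$ with $h(x)=h(y)$. When all others report $u_{\{x,y\}}$, this agent has two forced goods, a contradiction.
\end{proof}

\begin{corollary}
For additive leveled valuations, the largest MMS ratio that deterministic truthful mechanisms guarantee for all $n$ and $m$ is $3/4$. It is attained together with EFX.
\end{corollary}

\begin{proof}
The case $n=1$ is trivial. For $k\le1$ use Proposition~\ref{prop:serial}, and for $k=2$ use Theorem~\ref{thm:det}(a). For $k\ge3$, the serial quota algorithm is $\frac k{k+1}$-MMS \cite{AKM}. With two agents every mechanism is non-bossy, because all goods are allocated. So Theorem~\ref{thm:det}(b) with $n=2$ and $m=4$ gives the upper bound.
\end{proof}

\section{Conclusion and Discussion}

In large additive leveled instances, truthfulness is compatible with nearly exact maximin-share fairness for everybody, with high probability. For $m=kn$ and fixed $k\ge3$, this requires both a chance of failure and mechanisms that are bossy, which places them outside the characterizations that lead to serial dictatorship. The same construction gives each agent her full share with high probability under arbitrary additive valuations, once there are many agents.

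Several questions remain. Can a universally truthful mechanism give \emph{all} additive agents a $1-\eps$ fraction of their shares simultaneously, with high probability? Can Theorem~\ref{thm:leveled} retain EFX when $r$ is nonzero and close to $0$ or $n$? Can a deterministic bossy mechanism beat $\frac{2k-1}{2k}$ when $m=kn$? Finally, our committees are enormous, and our mechanisms are not designed to be Pareto optimal. Smaller committees and an efficiency guarantee would both be valuable.

\end{document}
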